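# A SHARP APPROXIMATION THRESHOLD FOR NETWORK INTERDICTION WITH UNIT COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract**—An interdictor may break $R$ arcs of a capacitated network and wants the remaining maximum flow to be small. Wood proved that this problem is strongly NP-complete. Assuming P ≠ NP, we determine exactly which constant-factor guarantees are possible for it. Fix rationals $\alpha,\beta,U\ge1$, and suppose that the largest capacity is at most $U$ times the smallest. A polynomial-time algorithm that breaks at most $\lceil\beta R\rceil$ arcs and leaves at most $\alpha$ times the optimal flow exists if and only if

$$\sqrt{(\alpha-1)(\beta-1)}+\sqrt{\alpha\beta/U}\ \ge\ 1 .$$

In particular, when the budget must be respected, the best ratio is exactly $U$, even if only two capacities occur. The algorithm uses only minimum cut computations. The lower bounds are reductions from two hardness theorems in 2026 preprints, one for sparsest cut and one for treewidth. Several variants and the strength of the LP relaxation are also treated.

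**Keywords:** Network interdiction, maximum flow, bicriteria approximation, NP-hard, treewidth, LP relaxation

## 1. INTRODUCTION

A planner who must disrupt a supply network rarely needs a provably optimal plan. A plan that leaves slightly more flow may do, and some extra resource can sometimes be found. This paper asks how much must be conceded, in flow and in resource, before the planning problem can be solved in polynomial time. We consider the two problems studied by Wood [1].

PROBLEM 1. A directed network has a source $s$ and a sink $t$. Arc $e$ has capacity $u_e$ and can be broken with $r_e$ units of resource. Given $R$ units, choose arcs to break so that the maximum $s$-$t$ flow on the other arcs is least. All data are positive integers.

PROBLEM 2. Solve Problem 1 when $r_e=1$ for every arc.

If all capacities are equal, Problem 2 is solved by breaking $R$ arcs of a minimum cardinality cut. With unequal capacities it is strongly NP-complete [1, Theorem 2 and Corollary 1]. If the capacities differ by a factor of at most $U$, the same simple rule comes within a factor $U$ of optimal. That rule never looks at the capacities, so one might expect to improve on it.

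Several approximation algorithms are known. The method of Burch *et al.* [2] leaves at most $\alpha$ times the optimal flow and uses at most $\beta$ times the budget, provided that $(\alpha-1)(\beta-1)\ge1$. Chuzhoy *et al.* [3] obtain the same trade-off for the single-pair $k$-route cut problem. Without extra resource, there is a $2(n-1)$-approximation for undirected networks on $n$ nodes [4] and an $(R+1)$-approximation for Problem 2 [5]. The case of two capacities is studied in [6].

The lower bounds in this literature do not match these guarantees. The problem inherits hardness from dense subgraph problems [4,7], which gives a ratio of $n^{1/(\log\log n)^{O(1)}}$ under the Exponential Time Hypothesis [8]. This requires capacities of unbounded spread and a strict budget. For the node-deletion version, the pair $\alpha=1.1-\epsilon$, $\beta=25/24-\epsilon$ is excluded in [3] under a hypothesis on random formulas. None of these results identifies the best ratio for a bounded $U>1$, or the best trade-off between $\alpha$ and $\beta$.

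We show that both questions are answered by the function

$$\Phi(\alpha,\beta,U)=\sqrt{(\alpha-1)(\beta-1)}+\sqrt{\alpha\beta/U}.\tag{1}$$

For fixed $\alpha$, $\beta$ and $U$, the guarantee $(\alpha,\beta)$ can be achieved for Problem 2 in polynomial time if $\Phi\ge1$. If $\Phi<1$, it cannot be achieved unless P = NP. Setting $\beta=1$ shows that the rule which ignores capacities has the best possible ratio. Setting $U=\infty$ shows that the trade-off of Burch *et al.* is the best possible. Wood's theorem concerns the case $\alpha=\beta=1$.

The lower bounds start from two recent preprints, whose main theorems we quote and do not reprove. OpenAI [9] proves that uniform sparsest cut is NP-hard to approximate within any constant, and Bonnet [10] builds on that work to prove the same for treewidth. (See [11] for an application of [9] to dense subgraphs.) Reducing graph partitioning to interdiction goes back to Phillips [12], who used minimum bisection to prove exact hardness. Minimum cuts under truncated capacities are also a standard tool [2,3,13]. What is new here is the threshold (1), the rounding analysis that attains it, and the reductions that match it.

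After fixing notation, we prove the lower bounds and then give the algorithm. We next consider variants and the consequences for integer programming formulations, and we close with a small example and some open questions.

## 2. DEFINITIONS AND NOTATION

Let $G=(N,A)$ be a directed network, with parallel arcs allowed. A *plan* is a set $I\subseteq A$ of arcs to be broken, and $f(I)$ is the maximum $s$-$t$ flow in $G-I$. The least value of $f(I)$ over plans using at most $R$ units of resource is $z^*$. The *forward arcs* of an $s$-$t$ cut are those leading from the side of $s$ to the side of $t$.

Let $\ell=\min_e u_e/r_e$. An instance has *spread* at most $U$ if $u_e/r_e\le U\ell$ for all arcs $e$. For Problem 2 this bounds the ratio of the largest capacity to the smallest.

Throughout, $\alpha,\beta,U\ge1$ are fixed rationals. We also allow $U=\infty$, in which case the second term of (1) is 0. An *$(\alpha,\beta)$-algorithm* for Problem 2 is a deterministic polynomial-time algorithm that returns a plan $I$ with

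$$|I|\le\lceil\beta R\rceil\qquad\text{and}\qquad f(I)\le\alpha z^*.$$

The optimum $z^*$ always refers to the original budget $R$.

Let $H=(V,E)$ be an undirected graph. For $S\subseteq V$, $\delta(S)$ is the set of edges with exactly one end in $S$, and $\Gamma(S)$ is the set of vertices outside $S$ with a neighbor in $S$. We say that $S$ *splits* a set $W\subseteq V$ if

$$|\delta(S)|<\min\{|W\cap S|,\ |W-S|\}.$$

The graph has *cutwidth* at most $k$ if $V$ can be ordered so that $|\delta(S)|\le k$ for every initial segment $S$. A *tree decomposition* is a tree whose nodes are subsets of $V$, called bags, such that every edge lies in some bag and the bags containing any one vertex form a nonempty subtree. The *treewidth* is the least possible size of the largest bag, minus one.

## 3. COMPLEXITY

In this section we show that $\Phi<1$ makes the problem intractable. We begin with the following result.

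PROPOSITION 1 (Bonnet [10]). *For every fixed $C>1$, given a cubic graph $H$ and a positive integer $k$, it is NP-hard to distinguish the case in which $H$ has cutwidth at most $k$ from the case in which $H$ has treewidth greater than $Ck$.*

We will use an $(\alpha,\beta)$-algorithm to split sets of $O(k)$ vertices in a graph of cutwidth at most $k$. Repeated splitting gives a tree decomposition with bags of size $O(k)$, and this tells the two cases apart.

The networks in this section have *small* arcs of capacity 1 and *large* arcs of capacity $U$, where $U$ is finite. Multiplying by the denominator of $U$ makes the capacities integral. The first lemma supplies the constants of the construction.

LEMMA 1. *Suppose that $U$ is finite and $\Phi(\alpha,\beta,U)<1$. Then there are positive integers $a,b$ and positive rationals $p,q$ with $p+q=1$ such that $\theta=\alpha(bq+1)$ satisfies*

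$$\theta+\beta ap+2\le b\qquad\text{and}\qquad \theta/U+\beta ap+2\le a.\tag{2}$$

PROOF. It suffices to find positive reals $a,b,p,q$ with $p+q=1$ and

$$\alpha bq+\beta ap<b,\qquad \alpha bq/U+\beta ap<a.\tag{3}$$

Indeed, these inequalities are strict, so they then have a rational solution. They are also homogeneous in $(a,b)$, so multiplying $a$ and $b$ by a suitable large integer gives (2).

We may assume that $\alpha,\beta>1$. A small increase in both preserves $\Phi<1$ and only makes (3) harder to satisfy. Put $g=\sqrt{(\alpha-1)(\beta-1)}$. The hypothesis gives $g<1$ and $(1-g)^2>\alpha\beta/U$.

Choose $p$ and $q$ with $p+q=1$ and $p/q=\sqrt{(\alpha-1)/(\beta-1)}$. Then $(\alpha-1)q=gp$ and $(\beta-1)p=gq$, so

$$1-\alpha q=(1-g)p,\qquad 1-\beta p=(1-g)q.$$

Hence (3) is equivalent to

$$\frac{\alpha}{U(1-g)}<\frac ab<\frac{1-g}{\beta}.$$

This interval is nonempty because $(1-g)^2>\alpha\beta/U$. ■

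Given positive integers $a,b$ and positive rationals $p,q$ with $p+q=1$, let $L=b(a+b)$. Fix an integer $M\ge L$ such that $pM$ is an integer, and put $m=Mk$. For a set $W\subseteq V$ of exactly $m$ vertices, define a network $G(H,W)$ on the nodes $V\cup\{s,t\}$ with the following arcs:

- (a) for each $i\in W$, $a$ large arcs from $s$ to $i$;
- (b) for each $i\in W$, $b$ small arcs from $i$ to $t$;
- (c) for each edge of $H$, $L$ small arcs in each direction between its ends.

The budget is $R=apm$. The forward arcs of the cut with source side $\{s\}\cup S$ consist of

$$a|W-S|\ \text{ large arcs}\qquad\text{and}\qquad b|W\cap S|+L|\delta(S)|\ \text{ small arcs}.\tag{4}$$

LEMMA 2. *The network $G(H,W)$ has the following properties.*

*(i) If $H$ has cutwidth at most $k$, then $z^*\le(bq+1)m$.*

*(ii) Let $\theta$ be any number satisfying (2), and let $I$ be a plan with $|I|\le\lceil\beta R\rceil$ and $f(I)\le\theta m$. If $\{s\}\cup S$ is the source side of a minimum cut after $I$ is broken, then $S$ splits $W$.*

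PROOF. (i) Take an ordering that certifies the cutwidth. Some initial segment $S$ contains exactly $qm$ vertices of $W$. By (4), the corresponding cut has exactly $apm=R$ large forward arcs. Breaking them leaves capacity at most $bqm+Lk\le(bq+1)m$.

(ii) Write $x=|W\cap S|$, $y=|W-S|$ and $d=|\delta(S)|$, so that $x+y=m$. We have $|I|\le\beta R+1\le(\beta ap+1)m$. The unbroken forward arcs of the cut have total capacity $f(I)\le\theta m$.

Counting small arcs and using (2), we obtain

$$bx+Ld\le\theta m+|I|\le(b-1)m.$$

Thus $y\ge m/b$, and $d<bm/L=m/(a+b)$. Counting large arcs, we obtain

$$ay\le\theta m/U+|I|\le(a-1)m.$$

Thus $x\ge m/a$. It follows that $d<\min\{x,y\}$. ■

The next lemma is the separator recursion of Robertson and Seymour [14]; see also Reed [15]. We prove it in the form we need.

LEMMA 3. *There is a polynomial-time procedure which, given $H$ and a positive integer $m$, makes at most $|V|$ requests, each for a set splitting a specified $m$-element set $W\subseteq V$. If all its requests are met, it produces a tree decomposition of $H$ with bags of size at most $2m$.*

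PROOF. The procedure is recursive. It receives a nonempty set $X\subseteq V$ with $|\Gamma(X)|<m$. It returns a tree decomposition of the subgraph induced by $X\cup\Gamma(X)$, with a root bag containing $\Gamma(X)$. The first call has $X=V$.

If $|X\cup\Gamma(X)|\le m$, return a single bag. Otherwise choose $W$ with

$$\Gamma(X)\subseteq W\subseteq X\cup\Gamma(X),\qquad |W|=m,$$

and request a set $S$ that splits $W$. Form $Z$ by taking one end of each edge of $\delta(S)$. Let $J=W\cup(Z\cap X)$, so that $|J|\le2m$.

Let $Y$ be a component of the subgraph induced by $X-J$. Then $\Gamma(Y)\subseteq J\subseteq W\cup Z$. Since $Y$ is connected and avoids $Z$, it lies wholly in $S$ or wholly outside $S$. By symmetry, suppose that $Y\subseteq S$. An edge with neither end in $Z$ is not in $\delta(S)$, so every vertex of $\Gamma(Y)-Z$ lies in $W\cap S$. Therefore

$$|\Gamma(Y)|\le|W\cap S|+|\delta(S)|<|W\cap S|+|W-S|=m,$$

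and the procedure may be called on $Y$.

Take $J$ as the root bag, and attach to it the root returned for each component $Y$. Every edge of the induced subgraph lies in $J$ or in some $Y\cup\Gamma(Y)$. A vertex of $Y$ occurs only in the subtree for $Y$. A vertex of $J$ occurs in that subtree only if it belongs to $\Gamma(Y)$, and then it lies in the subtree's root. The result is thus a tree decomposition.

Finally, every call puts some vertex of $X$ into its root bag, because $|\Gamma(X)|<m$. That vertex belongs to no set $X$ farther down the recursion, and the sets on different branches are disjoint. Hence there are at most $|V|$ calls. ■

THEOREM 1. *Suppose that $\Phi(\alpha,\beta,U)<1$. Unless P = NP, Problem 2 has no $(\alpha,\beta)$-algorithm on networks of spread at most $U$. This remains true if only two fixed capacities occur and all nodes other than $s$ and $t$ have degree bounded by a constant depending on $\alpha$, $\beta$ and $U$.*

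PROOF. If $U=\infty$, replace it by a finite value large enough that $\Phi<1$ still holds. Take $a,b,p,q,\theta$ from Lemma 1, and define $L$ and $M$ as above. All of these are constants. Suppose that an $(\alpha,\beta)$-algorithm exists, and let $(H,k)$ be an instance of Proposition 1 with $C=2M$.

Run the procedure of Lemma 3 with $m=Mk$. To answer a request $W$, apply the algorithm to $G(H,W)$, break the arcs it returns, and compute a minimum cut, with source side $\{s\}\cup S$. If $S$ splits $W$, supply it. Otherwise stop and report failure. The whole computation takes polynomial time.

If $H$ has cutwidth at most $k$, Lemma 2(i) shows that every returned plan has $f(I)\le\alpha(bq+1)m=\theta m$. By Lemma 2(ii), no failure occurs. Conversely, if no failure occurs, Lemma 3 shows that $H$ has treewidth less than $2m=Ck$. We have therefore distinguished the two cases of Proposition 1, and P = NP.

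The degree bound holds because $H$ is cubic and $a$, $b$ and $L$ are constants. ■

The reduction just given calls the algorithm repeatedly and uses the plans it returns. For $\beta=1$ we can also give a many-one reduction, which shows that even estimating $z^*$ is hard. It starts from the following result.

PROPOSITION 2 (OpenAI [9]). *For every fixed $C>1$, there is a polynomial-time map from 3CNF formulas to graphs on a vertex set $V$, with nonnegative rational edge weights $c$ and a rational $\sigma>0$, having the following properties. If the formula is satisfiable, some nonempty proper subset $S$ has $c(\delta(S))\le\sigma|S||V-S|$. If it is not, every such subset has $c(\delta(S))>C\sigma|S||V-S|$.*

We need the sparse set to be small, and a standard product construction achieves this.

LEMMA 4. *Fix $C>1$ and a positive integer $h$. For graphs on $n\ge2^h$ vertices with nonnegative rational edge weights $w$, it is NP-hard to distinguish the following cases.*

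*(i) Some set $T$ has $1\le|T|\le2^{-h}n$ and $w(\delta(T))\le h|T|$.*

*(ii) Every set $T$ has $w(\delta(T))\ge C|T|(n-|T|)/n$.*

PROOF. Take a graph from Proposition 2, let $\nu=|V|\ge2$, and scale the weights so that $\sigma=1/\nu$. The new vertex set is $V^h$, so $n=\nu^h$. Two tuples that differ in just one coordinate, where their entries are $i$ and $j$, are joined by an edge of weight $c_{ij}$.

In the satisfiable case we may take $|S|\le\nu/2$, and we have $c(\delta(S))\le|S|$. The set $T=S^h$ has

$$w(\delta(T))=h|S|^{h-1}c(\delta(S))\le h|T|,$$

so (i) holds.

In the unsatisfiable case, let $T$ be any set, with indicator function $\chi$. A *line* consists of the $\nu$ tuples that agree with a given tuple outside one specified coordinate. Within a line $\Lambda$, the edges of $\delta(T)$ have weight at least

$$C\,|\Lambda\cap T|\,|\Lambda-T|/\nu=C\nu\operatorname{Var}_\Lambda(\chi),$$

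where variances refer to uniform distributions. The Efron-Stein inequality [16, Theorem 3.1] states that

$$\operatorname{Var}(\chi)\le\nu^{-(h-1)}\sum_\Lambda\operatorname{Var}_\Lambda(\chi),$$

the sum being over all lines in all $h$ directions. Each edge lies in exactly one line. Hence $w(\delta(T))\ge Cn\operatorname{Var}(\chi)$, which is (ii). ■

THEOREM 2. *Fix rationals $1\le\alpha<U$. Given an integer $z_0$ and an instance of Problem 2 with two fixed capacities in ratio $U$, it is strongly NP-hard, under many-one reductions, to distinguish $z^*\le z_0$ from $z^*>\alpha z_0$.*

PROOF. Choose $\epsilon$, the reciprocal of a positive integer, so that $\alpha(1+3\epsilon)<(1-\epsilon)U$. Choose $h$ with $2^{-h}U\le\epsilon$, and take an instance of Lemma 4 with $C=Uh/\epsilon^3$. Put

$$Q=3n^2/\epsilon,\qquad R=Qn,\qquad z_0=(1+3\epsilon)Q.$$

For each integer $\tau$ with $1\le\tau\le2^{-h}n$, build a network $G_\tau$ on the $n$ vertices together with a source and a sink. Let

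$$a_\tau=\lceil Q/\tau\rceil,\qquad b_\tau=a_\tau+\lceil UQ/n\rceil.$$

Each vertex receives $a_\tau$ large arcs from the source and sends $b_\tau$ small arcs to the sink. There are also $R-a_\tau(n-\tau)\ge0$ large arcs directly from the source to the sink. An edge of weight $w_{ij}$ is replaced by

$$\min\{\lceil\epsilon Qw_{ij}/(h\tau)\rceil,\ \lceil UQ\rceil\}$$

small arcs in each direction.

Consider the cut that places a set $T$ of $x$ vertices with the source. Its forward arcs are $R+a_\tau(\tau-x)$ large arcs and $b_\tau x+D$ small arcs, where $D$ counts those that come from edges.

In case (i) of Lemma 4, take the given set $T$ and let $\tau=|T|$. The cut has exactly $R$ large forward arcs. Breaking them leaves capacity

$$b_\tau\tau+D\le(Q+\tau)+(\epsilon Q+\tau)+(\epsilon Q+n^2)\le z_0.$$

In case (ii), take any $\tau$, any $T$ and any plan of at most $R$ arcs. Counting large arcs shows that the cut retains capacity at least $Ua_\tau(\tau-x)$. Counting all arcs shows that it retains at least

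$$a_\tau(\tau-x)+b_\tau x+D\ \ge\ UQx/n+D.$$

If $x\le\epsilon\tau$, the first bound is at least $(1-\epsilon)UQ$. If $x\ge(1-\epsilon)n$, so is the second.

For the remaining values of $x$, we have $w(\delta(T))\ge C\epsilon^2\tau$. Then either some edge of $\delta(T)$ contributes $\lceil UQ\rceil$ arcs to $D$, or

$$D\ge\frac{\epsilon Q}{h\tau}\,C\epsilon^2\tau=UQ.$$

Thus every cut of every $G_\tau$ retains capacity at least $(1-\epsilon)UQ>\alpha z_0$.

Now connect the networks $G_\tau$ in series, identifying the sink of each with the source of the next. The maximum flow through the chain is the least of the maximum flows through its parts. With budget $R$, its optimum is therefore the least of their optima. This is at most $z_0$ in case (i) and exceeds $\alpha z_0$ in case (ii). The size of the chain and all its numbers are polynomial in $n$. ■

## 4. A MINIMUM CUT SOLUTION

We now show that every guarantee not excluded by Theorem 1 can be achieved. The procedure below is stated for general $r_e$, for use in Section 5. It takes a trial value $z\ge0$ and an amount of resource $B\ge\beta R$.

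PROCEDURE CUT$(z)$

1. Set $\lambda=\beta\ell+(\alpha-1)z/R$, and give arc $e$ the weight $w_e=\min\{u_e,\lambda r_e\}$.
2. Find an $s$-$t$ cut of minimum weight, and let $K$ be its set of forward arcs.
3. Break the arcs of $K$ in nonincreasing order of $u_e/r_e$, until all are broken or $B$ units have been spent.

The last arc treated may be broken only in part, and it then loses a proportional part of its capacity. This cannot happen when every $r_e=1$ and $B$ is an integer.

LEMMA 5. *Suppose that the spread is at most $U<\infty$ and that $\Phi(\alpha,\beta,U)\ge1$. If $w(K)\le z+\lambda R$, then Step 3 leaves capacity at most $\alpha z$ in $K$.*

PROOF. We may assume that some arc of $K$ is not completely broken, so that all $B$ units are spent. Let $e$ be the first such arc in the order of Step 3. Let $w'$ be the weight left in $K$, counting a partly broken arc proportionally.

Suppose first that $u_e/r_e\le\lambda$. Every surviving arc then has weight equal to its capacity, so the capacity left is $w'$. Since $\lambda\ge\ell$, each unit of resource removed weight at least $\ell$. Hence

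$$w'\le z+\lambda R-\beta\ell R=\alpha z.$$

Suppose next that $u_e/r_e>\lambda$. Each unit of resource then removed weight exactly $\lambda$, so $w'\le z-(\beta-1)\lambda R$. Also $\lambda<U\ell$, and so the capacity of any arc is at most $U\ell/\lambda$ times its weight. The capacity left is therefore at most

$$U\ell\left(\frac z\lambda-(\beta-1)R\right).\tag{5}$$

By the Cauchy-Schwarz inequality,

$$\left(\beta\ell+\frac{(\alpha-1)z}{R}\right)\left(\frac{\alpha z}{U\ell}+(\beta-1)R\right)\ \ge\ z\,\Phi(\alpha,\beta,U)^2\ \ge\ z.$$

The first factor is $\lambda$. Dividing by it shows that (5) is at most $\alpha z$. ■

THEOREM 3. *If $\Phi(\alpha,\beta,U)\ge1$, then Problem 2 has an $(\alpha,\beta)$-algorithm on networks of spread at most $U$.*

PROOF. If $U=\infty$, replace it in the analysis by the actual spread of the instance, which only increases $\Phi$. Use $B=\lceil\beta R\rceil$. Call $z$ *good* if CUT$(z)$ leaves capacity at most $\alpha z$ in $K$. The resulting plan then has $f(I)\le\alpha z$.

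Let $I^*$ be an optimal plan. Take a minimum cut of $G-I^*$, and let $K^*$ be its forward arcs in $G$. We have $w_e\le\lambda r_e$ on $I^*$ and $w_e\le u_e$ elsewhere, so

$$w(K)\le w(K^*)\le z^*+\lambda R.\tag{6}$$

By Lemma 5, every $z\ge z^*$ is good.

Declare $-1$ not good, and bisect the integers from $-1$ to $\sum_eu_e$, always keeping the upper end good and the lower end not good. After polynomially many calls we have a good $z$ for which $z-1$ is not good. Then $z-1<z^*$, so $z\le z^*$, and the plan found by CUT$(z)$ has $f(I)\le\alpha z^*$. ■

COROLLARY 1. *Assume that P ≠ NP. Problem 2 with spread at most $U$ has an $(\alpha,\beta)$-algorithm if and only if $\Phi(\alpha,\beta,U)\ge1$. For $1\le\beta\le U<\infty$, this condition is equivalent to*

$$\alpha\ \ge\ \frac{U\beta}{\left(1+\sqrt{(U-1)(\beta-1)}\right)^2}.\tag{7}$$

PROOF. The first statement combines Theorems 1 and 3. For the second, let $\Delta=1+\sqrt{(U-1)(\beta-1)}$. When $\alpha=U\beta/\Delta^2$, we have

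$$\alpha-1=\left(\sqrt{U-1}-\sqrt{\beta-1}\right)^2/\Delta^2.$$

The two terms of (1) are then $(\Delta-\beta)/\Delta$ and $\beta/\Delta$, so $\Phi=1$. Since $\Phi$ is strictly increasing in $\alpha$, the result follows. ■

## 5. EXTENSIONS AND VARIANTS

The proofs above use little beyond the list of arcs crossing a cut, and they adapt to several related problems.

### 5.1. Undirected Networks and Simple Networks

To make the networks of Section 3 undirected, replace each pair of opposite arcs arising from an edge by one undirected arc, and drop all other orientations. The arc counts of all cuts stay the same. Section 4 applies with undirected minimum cuts. Thus Theorems 1-3 hold for undirected networks.

Parallel arcs can be avoided by subdividing each arc into two arcs of the same capacity. Breaking either half has the same effect as breaking the original arc.

### 5.2. Partial Arc Interdiction

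In the model of [1, Section 5.2], spending a fraction of $r_e$ removes the same fraction of $u_e$. Let $z^*$ be the optimum of that model, and allow an algorithm to spend $\beta R$. For arbitrary $r_e$ and spread at most $U$, the threshold is again $\Phi\ge1$, assuming P ≠ NP.

For the algorithm, use $B=\beta R$. Inequality (6) still holds, because

$$w_e\le(1-\gamma)u_e+\gamma\lambda r_e\qquad\text{for }0\le\gamma\le1.$$

Some optimal plan has at most one partly broken arc, so $z^*$ is a multiple of $1/\prod_er_e$. Bisection over these multiples takes polynomial time.

For the lower bound, Lemma 2 remains valid when $|I|$ is read as the total resource spent. The proof of Theorem 1 is then unchanged.

### 5.3. General Resource Requirements

When arcs must be broken completely, a few expensive arcs can obstruct the rounding. These can be enumerated.

COROLLARY 2. *Let $U$ be finite and let $\alpha,\beta>1$. For Problem 1 with spread at most $U$, consider finding a plan that costs at most $\beta R$ and leaves flow at most $\alpha z^*$. This can be done in polynomial time if $\Phi(\alpha,\beta,U)>1$. If $\Phi(\alpha,\beta,U)<1$, it cannot be done in polynomial time unless P = NP.*

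PROOF. The lower bound follows from Theorem 1. Suppose that $\Phi>1$. Choose a rational $\beta'\in(1,\beta)$ with $\Phi(\alpha,\beta',U)\ge1$, and call an arc *heavy* if $r_e>(\beta-\beta')R$.

If $z^*\ge U\ell R/(\alpha-1)$, the empty plan leaves flow at most $z^*+U\ell R\le\alpha z^*$. Otherwise take $I^*$ and $K^*$ as in (6), where we may assume that $I^*\subseteq K^*$. Then

$$r(K^*)\le R+z^*/\ell\le\left(1+\frac U{\alpha-1}\right)R,$$

so $K^*$ contains a bounded number of heavy arcs. Try every possibility for these arcs and for which of them belong to $I^*$.

Consider the correct guess. Let $R'$ be $R$ less the cost of the heavy arcs in $I^*$, and let $z'$ be $z^*$ less the capacity of the heavy arcs in $K^*-I^*$. If $R'=0$, we have guessed all of $I^*$.

If $R'>0$, delete the guessed arcs and give every other heavy arc infinite weight in Step 1. Run the bisection with parameters $\alpha,\beta',R'$ and $B=\beta'R'$. What remains of $K^*$ has weight at most $z'+\lambda R'$. We therefore obtain a cut with no heavy forward arcs in which capacity at most $\alpha z'$ is left.

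Finish breaking the partly broken arc, if there is one, and also break the heavy arcs of $I^*$. The total cost is at most

$$(R-R')+\beta'R'+(\beta-\beta')R\le\beta R.$$

The flow in the original network is at most $\alpha z'+(z^*-z')\le\alpha z^*$. The algorithm returns the best plan of cost at most $\beta R$ among those generated, including the empty plan. ■

### 5.4. Maximizing the Flow Removed

A plan can also be judged by the reduction $F-f(I)$, where $F=f(\emptyset)$. For general data, no multiplicative guarantee is possible for this objective unless P = NP [4]. With unit costs and bounded spread there is again an exact threshold.

COROLLARY 3. *Assume that P ≠ NP, and fix rationals $\rho,\beta,U\ge1$. For Problem 2 with spread at most $U$, a plan with $|I|\le\lceil\beta R\rceil$ and $F-f(I)\ge(F-z^*)/\rho$ can be found in polynomial time if and only if $\rho\beta\ge U$.*

PROOF. Break $\lceil\beta R\rceil$ forward arcs of a minimum cut, or all of them if there are fewer. This removes flow at least $\min\{F,\beta\ell R\}$, while $F-z^*\le\min\{F,U\ell R\}$. So the guarantee holds when $\rho\beta\ge U$.

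If $\rho\beta<U$, choose positive integers $a,b$ with $\rho\beta<b/a<U$. For a sufficiently small rational $p>0$,

$$b(1-p/\rho)+\beta ap<b,\qquad b(1-p/\rho)/U+\beta ap<a.$$

After $a$ and $b$ are scaled up, $\theta=b(1-p/\rho)+1$ satisfies (2). Put $q=1-p$. In $G(H,W)$ we have $F\le bm$. If $H$ has cutwidth at most $k$, Lemma 2(i) shows that a plan with the stated guarantee satisfies

$$f(I)\le(1-1/\rho)F+z^*/\rho\le\theta m.$$

The proof of Theorem 1 now applies. ■

## 6. STRONGER FORMULATIONS

The LP relaxation of Wood's Model 1DC for Problem 2 can be written as

$$\begin{aligned}
z_{LP}=\min\ &\sum_e u_e\xi_e,\\
\text{s.t. }\ &\pi_i-\pi_j+\xi_e+\gamma_e\ge0,\qquad\forall e=(i,j)\in A,\\
&\pi_s=0,\quad\pi_t=1,\quad\sum_e\gamma_e\le R,
\end{aligned}$$

with all variables in $[0,1]$. Valid inequalities for this model are developed in [1]. Altner, Ergun and Uhan [17] give further families and show that a large gap survives them. For finite $U$, the function $\Phi$ describes the worst-case strength of the relaxation exactly.

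Suppose first that $\Phi\ge1$. For an optimal LP solution, the numbers $\xi_e+\gamma_e$ form a fractional $s$-$t$ cut. Hence, in CUT$(z_{LP})$,

$$w(K)\le\sum_ew_e(\xi_e+\gamma_e)\le z_{LP}+\lambda R.$$

By Lemma 5, some plan of at most $\lceil\beta R\rceil$ arcs leaves flow at most $\alpha z_{LP}$.

Suppose next that $\Phi<1$. Take the constants of Lemma 1 and a positive integer $m$ with $pm$ integral. Consider three nodes $s,i,t$, with $am$ large arcs from $s$ to $i$, $bm$ small arcs from $i$ to $t$, and $R=apm$. Set $\pi_i=p$, with $\gamma_e=p$ on the large arcs and $\xi_e=q$ on the small arcs. This shows that $z_{LP}\le bqm$. By (2), every plan of at most $\lceil\beta R\rceil$ arcs leaves flow greater than $\theta m>\alpha z_{LP}$.

With a strict budget, no efficiently solvable formulation has a better worst-case ratio.

COROLLARY 4. *For Problem 2 with spread at most $U<\infty$, we have $z_{LP}\le z^*\le Uz_{LP}$. Unless P = NP, for no fixed $1\le\alpha<U$ is there a polynomial-time computable bound $\underline z$ with $\underline z\le z^*\le\alpha\underline z$ on all such instances.*

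PROOF. The upper bound on $z^*$ is the case $(\alpha,\beta)=(U,1)$ above. If $\underline z$ existed, comparing it with $z_0$ would distinguish the two cases of Theorem 2. ■

## 7. A NUMERICAL EXAMPLE

Table 1 lists some values of the threshold in Corollary 1.

*Table 1. Least flow factor $\alpha$ achievable in polynomial time for Problem 2, assuming P ≠ NP.*

| Spread | $\beta=1$ | $\beta=5/4$ | $\beta=2$ |
|---|---|---|---|
| $U=2$ | 2 | 10/9 | 1 |
| $U=5$ | 5 | 25/16 | 10/9 |
| $U=10$ | 10 | 2 | 5/4 |
| $U=\infty$ | no constant | 5 | 2 |

Consider the entry for $U=10$ and $\beta=5/4$. Join $s$ to a node $i$ by six arcs of capacity 10, join $i$ to $t$ by fifteen arcs of capacity 1, and let $R=4$. Here $z_{LP}=5$. With $\alpha=2$, CUT$(5)$ uses $\lambda=5/2$, and both cuts have weight $15=5+\lambda R$. Breaking five arcs in either cut leaves a flow of 10. Thus both cases in the proof of Lemma 5 are tight.

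Now replace $i$ by three separate nodes, each with two of the large arcs and five of the small ones. Breaking the four large arcs into two of these nodes leaves a flow of 5, so the LP value is attained within the budget.

The proof of Theorem 1 exploits the difference between these two networks. The set $W$ acts like the single node $i$ unless the interdictor finds a small cut of $H$ that divides it.

## 8. CONCLUSIONS

For network interdiction with unit costs, the condition $\Phi(\alpha,\beta,U)\ge1$ separates the constant-factor guarantees that can be achieved in polynomial time from those that would imply P = NP. The lower bounds use the hardness theorems of [9,10] and need only two capacities. The matching algorithm is a sequence of minimum cut computations, and for bounded spread its guarantee coincides with the worst-case gap of the basic LP relaxation.

Some questions remain. For $\beta>1$, our lower bound concerns algorithms that return a plan, and we have not given a many-one gap reduction. Corollary 2 leaves open the case $\Phi=1$ for Problem 1. It would also be useful to know whether the threshold stays sharp when $U$ grows with the network, and what replaces it when the spread is bounded and several resources are available.

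## REFERENCES

1. R.K. Wood, Deterministic network interdiction, *Mathematical and Computer Modelling* **17** (2), 1-18 (1993).
2. C. Burch, R. Carr, S. Krumke, M. Marathe, C. Phillips and E. Sundberg, A decomposition-based pseudoapproximation algorithm for network flow inhibition, in *Network Interdiction and Stochastic Integer Programming*, Kluwer, 51-68 (2003).
3. J. Chuzhoy, Y. Makarychev, A. Vijayaraghavan and Y. Zhou, Approximation algorithms and hardness of the $k$-route cut problem, *Proceedings of SODA* (2012); arXiv:1112.3611.
4. S.R. Chestnut and R. Zenklusen, Hardness and approximation for network flow interdiction, *Networks* **69**, 378-387 (2017); arXiv:1511.02486.
5. J. Boeckmann and C. Thielen, A $(B+1)$-approximation for network flow interdiction with unit costs, *Discrete Applied Mathematics* **354**, 58-71 (2024).
6. J. Boeckmann and C. Thielen, An approximation algorithm for network flow interdiction with unit costs and two capacities, *18th Cologne-Twente Workshop on Graphs and Combinatorial Optimization*, 157-169 (2020).
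7. G. Guruganesh, L. Sanità and C. Swamy, Improved region-growing and combinatorial algorithms for $k$-route cut problems, *Proceedings of SODA* (2015).
8. P. Manurangsi, Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph, *Proceedings of STOC* (2017).
9. OpenAI, Constant-factor hardness of uniform sparsest cut, preprint, github.com/openai/math (September 2026).
10. É. Bonnet, Constant-factor hardness of treewidth and related parameters, preprint, arXiv:2612.04558 (2026).
11. S. Rashkovits, Constant-factor hardness for densest $k$-subgraph from a weighted cut gap, preprint, arXiv:2612.14509 (2026).
12. C.A. Phillips, The network inhibition problem, *Proceedings of STOC*, 776-785 (1993).
13. J.O. Royset and R.K. Wood, Solving the bi-objective maximum-flow network-interdiction problem, *INFORMS Journal on Computing* **19** (2), 175-184 (2007).
14. N. Robertson and P.D. Seymour, Graph minors XIII: The disjoint paths problem, *Journal of Combinatorial Theory, Series B* **63**, 65-110 (1995).
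15. B.A. Reed, Finding approximate separators and computing tree width quickly, *Proceedings of STOC*, 221-228 (1992).
16. S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press (2013).
17. D.S. Altner, Ö. Ergun and N.A. Uhan, The maximum flow network interdiction problem: Valid inequalities, integrality gaps, and approximability, *Operations Research Letters* **38**, 33-38 (2010).
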